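# CONIC QUADRATIC APPROXIMATIONS OF GAUSSIAN QUADRATIC CHANCE CONSTRAINTS: THE TRADE-OFF BETWEEN SIZE AND CONSERVATISM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, So and Wang gave two safe approximations of a scalar chance constraint that is quadratic in $m$ independent Gaussian variables. One is conic quadratic, and the other contains a linear matrix inequality of order $m$. We determine the price of avoiding that matrix inequality. We require safety for all data, and measure conservatism by the factor by which the safety margin of a convex quadratic is overestimated. For tolerances $\epsilon$ below an absolute constant and sizes $N\ge Cm^3$, the least conservatism of a conic quadratic system of size $N$ is
$$\Theta\Big(1+\sqrt{\min\{m,\ln(1/\epsilon)\}/\ln N}\Big).$$
The lower bound extends to matrix inequalities of order $r$, with $r\ln N$ in place of $\ln N$. It follows from a result of independent interest: a linear or conic quadratic lift that approximates the $n\times n$ spectral norm ball within a factor $\kappa$ has size $\exp(\Omega(n/\kappa^2))$. The same holds for outer approximations of the density matrices in Gaussian width. For constant $\kappa$, this raises Fawzi's bound $\exp(\Omega(n^{1/3}))$ to the optimal $\exp(\Omega(n))$.

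**Key words.** chance constraints, conic quadratic programming, linear matrix inequalities, extension complexity, martingale inequalities

**AMS subject classifications.** 52A27, 60G44, 90C15, 90C22

## 1. Introduction.

A safe approximation of a chance constraint is judged by how cheaply it can be solved and by how much of the feasible set it gives up. These two criteria already conflict for the constraint
$$\Pr\big(a+b^T\zeta+\zeta^TQ\zeta\le0\big)\ge1-\epsilon, \tag{1.1}$$
where $\zeta\sim\mathcal N(0,I_m)$ and $Q$ belongs to the space $\mathcal S^m$ of real symmetric matrices.

Put $L=\ln(1/\epsilon)$, and call $\mu=-a-\operatorname{tr}Q$ the *margin*. Then (1.1) says that $\mu\ge V_\epsilon(Q,b)$, where
$$V_\epsilon(Q,b)=\min\big\{v:\Pr(\zeta^TQ\zeta-\operatorname{tr}Q+b^T\zeta>v)\le\epsilon\big\}.$$
Cheung, So and Wang [6, (4.14) and (4.15)] gave two sufficient conditions for (1.1). For small $\epsilon$ they read
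$$\mu\ge\Big(0.93+\frac L{0.93}\Big)\Big(\frac{|b|}{\sqrt2}+2\|Q\|_F\Big), \tag{1.2}$$
$$\mu\ge2\sqrt L\,\sqrt{\|Q\|_F^2+|b|^2/2}+2L\max\{\lambda_{\max}(Q),0\}. \tag{1.3}$$
The first comes from their decomposition into independent sums and is conic quadratic. The second comes from an inequality of Bechar [1] and uses a linear matrix inequality (LMI) of order $m$. They report that (1.2) is faster to solve, and in closing they ask how conservative their approximations are.

We ask whether any conic quadratic system of moderate size can be as accurate as (1.3). Call a set *$(N,r)$-representable* if it is an affine image of the solution set of a system consisting of linear equations and of LMIs of order at most $r$, whose orders sum to at most $N$. We call $N\ge2$ the *size*. Auxiliary variables and equations are not counted. Linear programs correspond to $r=1$. Conic quadratic programs correspond to $r=2$, since a conic quadratic inequality in $q$ variables splits into $O(q)$ LMIs of order two.

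A set $\mathcal H$ of triples $(Q,b,\mu)$ is a *safe approximation of conservatism at most $\kappa\ge1$* if it has the following properties:

1. (Safety) Every $(Q,b,\mu)\in\mathcal H$ satisfies $\mu\ge V_\epsilon(Q,b)$.
2. (Accuracy) If $Q\succeq0$ and $\mu\ge\kappa V_\epsilon(Q,b)$, then $(Q,b,\mu)\in\mathcal H$.

As in (1.2) and (1.3), the system may depend on $m$ and $\epsilon$, and the data enter it as variables. Requiring accuracy for indefinite $Q$ as well would preserve our lower bounds, but our upper bounds concern only $Q\succeq0$. For small $\epsilon$, Proposition 5.1 shows that (1.2) has conservatism $O(\sqrt L)$ and (1.3) has conservatism $O(1)$.

**1.1. Related Work.** Wang et al. [16] compared the two approximations in a beamforming problem. A statement about all conic quadratic systems calls instead for the theory of lifts, due to Yannakakis [17] and to Gouveia, Parrilo and Thomas [8].

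The closest results concern the density matrices $\mathcal D_n=\{X\in\mathcal S^n:X\succeq0,\ \operatorname{tr}X=1\}$. Building on work of Klartag and Regev [9], Fawzi [7, Theorem 2] proved that a polytope containing $\mathcal D_n$, with at most twice its Gaussian width, has extension complexity $\exp(\Omega(n^{1/3}))$. Song and Parrilo [14, Theorem 3] allowed a width ratio $\kappa$ and blocks of order $r$. They showed that the number of blocks is at least
$$\exp\Big(\Omega\big(\min\{(n/\kappa^2)^{1/3},\ (n/(r\kappa^2))^{1/2}\}\big)\Big). \tag{1.4}$$
Both papers leave the optimal exponent open. Their bounds for uniform approximation of $\mathcal D_n$, and the exponential bound of Braun et al. [2], concern different approximation requirements.

We use essentially Fawzi's slack matrix, and test it against a signed measure in the manner of Chan et al. [5] and Lee, Raghavendra and Steurer [12]. Noise operators also drive the recent exponential bounds of Kothari and Lin [10] and of Pelleriti and Pokutta [13]. Those two papers bound the size of arbitrary semidefinite programs. Our problem has a small semidefinite solution, so the argument must distinguish small blocks from large ones.

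**1.2. Our Contributions.** Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**THEOREM 1.1.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $m\ge1$, $0<\epsilon\le\epsilon_0$ and $n=\min\{m,\lfloor L\rfloor\}$.*

*(a) If an $(N,r)$-representable safe approximation of (1.1) has conservatism at most $\kappa$, then*
$$\kappa\ge c\sqrt{\frac n{r\ln N}}.$$

*(b) If $r\ge2$ and $N\ge Cm^3$, then some $(N,r)$-representable safe approximation has conservatism at most*
$$C\Big(1+\sqrt{\frac n{r+\ln N}}\Big).$$

The bounds match for conic quadratic systems, and for every fixed $r\ge2$. When $e^{-m}\le\epsilon\le\epsilon_0$, there are three consequences.

1. No conic quadratic system of size polynomial in $m$ improves on the conservatism of (1.2) by more than a factor $O(\sqrt{\ln m})$.
2. A conic quadratic system of conservatism $\kappa$ has size at least $(1/\epsilon)^{c/\kappa^2}$. Thus bounded conservatism forces a power of $1/\epsilon$, as in Monte Carlo sampling.
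3. A polynomial-size system of bounded conservatism must contain an LMI of order $\Omega(L/\ln m)$, and order $O(L)$ suffices.

Along the way we show that Gaussian-width approximations of $\mathcal D_n$ have size $\exp(\Omega(n/(r\kappa^2)))$. This exponent is at least the square of the one in (1.4), and for fixed $r$ it is the cube.

The main step constructs a linear operator that acts on quadratic forms like a Gaussian expectation with an indefinite covariance matrix. Nevertheless, it preserves the non-negativity of each fixed scalar function up to an exponentially small error.

**1.3. Outline of the Paper.** Section 2 collects standard facts. Section 3 constructs and analyzes the operator. Section 4 derives the lower bounds, and Section 5 proves the upper bound. Section 6 states what remains open.

## 2. Preliminaries.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_2$ for the $L^2$ norm under the standard Gaussian measure. Put $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$ and $\mathbb B_n=\{R\in\mathcal S^n:\|R\|\le1\}$. The letter $W$ denotes a standard Gaussian vector in $\mathcal S^n$ with respect to the trace inner product.

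**FACT 2.1.** (BECHAR [1]) *Condition (1.3) implies (1.1). Hence, with $\sigma=(\|Q\|_F^2+|b|^2)^{1/2}$,*
$$V_\epsilon(Q,b)\le2\sqrt L\,\sigma+2L\|Q\|.$$

**FACT 2.2.** (HERMITE EXPANSIONS) *A polynomial $g$ of degree at most $k$ in a standard Gaussian vector satisfies*
$$\mathbb E g^2=\sum_{j\ge0}\frac{|\mathbb E\nabla^jg|^2}{j!},\qquad \mathbb E|\nabla^jg|^2\le k^j\,\mathbb Eg^2.$$
*If $f\in L^2$ is non-negative and $f_l$ is its Hermite component of degree $l$, then $\sum_l2^{-l}f_l\ge0$.*

The last assertion is the positivity of the Ornstein–Uhlenbeck semigroup.

**FACT 2.3.** (GAUSSIAN MATRICES) *We have $\mathbb E\lambda_{\max}(W)\le\sqrt{2n}$ and $\Pr(\|W\|\le4\sqrt n)\ge1/2$. With probability at least $1-3e^{-n/16}$,*
$$|\operatorname{tr}W|\le n\quad\text{and}\quad\|W\|_F^2\ge n^2/4. \tag{2.1}$$

The first bound is [14, Lemma 2.8]. The others follow from Gaussian concentration and the chi-square lower tail.

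Finally, we recall conic duality. After eliminating equations, a non-empty representable set has the form $\pi(\mathcal Y)$, where
$$\mathcal Y=\{y:A_i(y)\succeq0,\ i=1,\dots,h\}$$
and $\pi$ and the $A_i$ are affine. Choose $y_0$ in the relative interior of $\mathcal Y$. On the affine hull of $\mathcal Y$, each $A_i(y)$ vanishes on $\ker A_i(y_0)$. By restricting to that hull and compressing the blocks, we may assume $A_i(y_0)\succ0$.

Add the scalar block $A_0\equiv1$. By strong duality, an affine function $\ell$ is non-negative on $\mathcal Y$ if and only if
$$\ell(y)\equiv\sum_{i=0}^h\langle A_i(y),B_i\rangle\quad\text{for some }B_0,\dots,B_h\succeq0. \tag{2.2}$$

## 3. An Almost Positive Operator on Gaussian Space.

**3.1. The Operator and Its Properties.** Fix an integer $k\ge2$ and a number $\beta>0$. For $f:\mathbb R^n\to\mathbb R$ with $\|f\|_2<\infty$, let $p=\sum_{l\le k}2^{-l}f_l$. For $w\in\mathcal S^n$, $x\in\mathbb R^n$ and $t,s\in[0,1]$, define
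$$u(t,s;w,x)=\exp\Big(\beta\langle w,\nabla_x^2\rangle-\frac{\beta^2t}2\Delta_x^2+\frac{1-s}2\Delta_x\Big)p(x).$$
The exponential series terminates, so $u$ is a polynomial in all its arguments. Our operator is
$$(\mathcal Kf)(w)=u(1,0;w,0).$$

It is linear in $f$. If $f(x)=x^TMx$, then $p=\operatorname{tr}M+\frac14(x^TMx-\operatorname{tr}M)$, and therefore
$$(\mathcal Kf)(w)=\operatorname{tr}M+\frac\beta2\langle M,w\rangle. \tag{3.1}$$
This is the formula for an expectation with covariance $I+\beta w/2$. We shall use it where that matrix is indefinite.

If $(E_a)$ is an orthonormal basis of $\mathcal S^n$, then $\sum_a\langle E_a,\nabla_x^2\rangle^2=\Delta_x^2$. Hence
$$\nabla_wu=\beta\nabla_x^2u,\qquad \partial_tu+\tfrac12\Delta_wu=0,\qquad \partial_su+\tfrac12\Delta_xu=0. \tag{3.2}$$

Let $(W_t)$ and $(\Xi_s)$ be independent standard Brownian motions in $\mathcal S^n$ and $\mathbb R^n$. Let $X(t,s)$, $Y(t,s)$ and $Z(t,s)$ be the values of $u$, $\nabla_xu$ and $\nabla_x^2u$ at $(t,s;W_t,\Xi_s)$, and set
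$$J(t,s)=\big(X,\ Y/\sqrt k,\ Z/k\big).$$
By (3.2), $J$ is a martingale in either time variable when the other is fixed. Moreover,
$$X(0,1)=p(\Xi_1),\qquad X(1,0)=(\mathcal Kf)(W_1).$$
In particular, $\mathbb E(\mathcal Kf)(W)=\mathbb Ef$.

We also need a second-moment bound. By (3.2), $\mathbb E\nabla_w^ju(1,1;W,x)=\beta^j\nabla^{2j}p(x)$. Applying Fact 2.2 first in $w$ and then in $x$ gives
$$\mathbb EX(1,1)^2=\sum_j\frac{\beta^{2j}}{j!}\,\mathbb E|\nabla^{2j}p|^2\le e^{\beta^2k^2}\|p\|_2^2.$$
The same calculation applies to each entry of $\nabla p$ and $\nabla^2p$. Since $|J|^2$ is a submartingale in each variable,
$$\mathbb E|J(t,s)|^2\le3e^{\beta^2k^2}\|f\|_2^2\qquad(t,s\in[0,1]). \tag{3.3}$$

**3.2. Main Theorem.** The following estimate does not depend on $n$.

**THEOREM 3.1.** *Suppose that $\beta^2k\le2^{-15}$. Then every non-negative $f\in L^2$ satisfies*
$$\|(\mathcal Kf)_-\|_2^2\le3e^{-k/300}\|f\|_2^2.$$

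The plan is to follow $\mathbb EX_-^2$ as $t$ increases. Its growth is governed by $|Z|^2$ on the event $X\le0$. We bound this quantity by the negative parts at larger values of $s$, discounted exponentially. For that purpose we use a special convex function, in the tradition of Burkholder's method [4].

**PROPOSITION 3.2.** *For $z=(\xi,\eta)\in\mathbb R\times\mathbb R^q$, let*
$$U(z)=\int_0^{1/2}(a|z|-\xi)_+^2\,da.$$
*Then $U$ is convex and is twice continuously differentiable away from the origin. Moreover:*

*(a) $0\le U(z)\le|z|^2$, and $U(z)\ge|z|^2/24$ when $\xi\le0$.*

*(b) For $z\ne0$ we have $\nabla^2U(z)\succeq\omega(z)I$, where $\omega\ge0$ and*
$$\omega(z)|\eta|^2\ge\frac{U(z)-\xi_-^2}{48}.$$

*Proof.* Each integrand is convex. Smoothness follows from the formula
$$U(z)=\frac{(|z|/2-\xi)_+^3-\xi_-^3}{3|z|}.$$
Part (a) follows from $\int_0^{1/2}(a+1)^2da=19/24$ and $\int_0^{1/2}a^2da=1/24$.

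For (b), put $\tau=\xi/|z|$. Let $\delta$ be the length of the interval $\mathcal I=\{a\in[0,1/2]:a>\tau\}$. Given a direction $h$ with first coordinate $h_0$, put $\alpha=\langle z,h\rangle/|z|$. Differentiation gives
$$h^T\nabla^2U(z)h=2\int_{\mathcal I}\Big[(a\alpha-h_0)^2+a(a-\tau)(|h|^2-\alpha^2)\Big]da.$$
The first term integrates to at least $\alpha^2\delta^3/12$, whatever the value of $h_0$. On $\mathcal I$ we have $a(a-\tau)\ge(a-\tau_+)^2$, so the second integrates to at least $(|h|^2-\alpha^2)\delta^3/3$. Thus we may take $\omega=\delta^3/6$.

There are three cases for the remaining inequality.

- If $\tau\ge1/2$, then $U=0$.
- If $0\le\tau<1/2$, then $U=\delta^3|z|^2/3$ and $|\eta|^2\ge3|z|^2/4$. Hence $\omega|\eta|^2\ge3U/8$.
- If $\tau<0$, then $\omega=1/48$ and $|\eta|^2=|z|^2-\xi_-^2\ge U-\xi_-^2$. □

*Proof of Theorem 3.1.* Assume $\|f\|_2=1$. Put $\lambda=k/192$ and $\gamma=\beta^2k^2$, and define the continuous functions
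$$\psi(t,s)=\mathbb EX(t,s)_-^2,\qquad \phi(t,s)=\mathbb EU(J(t,s)),\qquad \Psi(t)=\max_{0\le s\le1}e^{\lambda(1-s)}\psi(t,s).$$

*Step 1: The initial value.* By Fact 2.2, $p$ is within $L^2$ distance $2^{-k}$ of a non-negative function. Jensen's inequality gives $\psi(0,s)\le\|p_-\|_2^2\le4^{-k}$. Hence $\Psi(0)\le1$.

*Step 2: Variation in $s$.* Fix $t$ and write $J=(X,\eta)$. The quadratic variation of $s\mapsto J(t,s)$, summed over all coordinates, grows at rate at least
$$|Y|^2+|Z|^2/k=k|\eta|^2.$$
Itô's formula and Proposition 3.2(b) therefore give, for $s\le s'$,
$$\phi(t,s')-\phi(t,s)\ge\frac k{96}\int_s^{s'}\big(\phi(t,v)-\psi(t,v)\big)\,dv. \tag{3.4}$$
To justify this despite the singularity at the origin, apply Itô's formula to mollifications of $U$. Their Hessians are positive semidefinite and converge to $\nabla^2U$ away from the origin. Fatou's lemma then yields (3.4), with $\omega(0)=0$.

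Thus $\partial_s\phi\ge2\lambda(\phi-\psi)$ in the sense of distributions. Integrating backwards from $s=1$, we obtain
$$\phi(t,s)\le e^{-2\lambda(1-s)}\phi(t,1)+2\lambda\int_s^1e^{-2\lambda(v-s)}\psi(t,v)\,dv.$$
By (3.3) and Proposition 3.2(a), $\phi(t,1)\le3e^\gamma$. Also, $\psi(t,v)\le e^{-\lambda(1-s)}e^{\lambda(v-s)}\Psi(t)$. Consequently,
$$e^{\lambda(1-s)}\phi(t,s)\le3e^\gamma+2\Psi(t). \tag{3.5}$$

*Step 3: Variation in $t$.* Fix $s$. By (3.2), the quadratic variation of $t\mapsto X(t,s)$ grows at rate $\beta^2|Z|^2$. Applying Itô's formula to mollifications of $x_-^2$, we get
$$\psi(t,s)\le\psi(0,s)+\beta^2\int_0^t\mathbb E\big[\mathbf 1_{\{X(v,s)\le0\}}|Z(v,s)|^2\big]\,dv.$$
When $X\le0$, Proposition 3.2(a) gives $|Z|^2\le k^2|J|^2\le24k^2U(J)$. Multiply by $e^{\lambda(1-s)}$, use (3.5), and maximize over $s$. This yields
$$\Psi(t)\le1+24\gamma\int_0^t\big(3e^\gamma+2\Psi(v)\big)\,dv.$$

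Gronwall's inequality, applied to $\Psi+\frac32e^\gamma$, shows that $\Psi(1)\le3e^{49\gamma}$. Since $\gamma\le2^{-15}k$, we conclude that
$$\|(\mathcal Kf)_-\|_2^2=\psi(1,0)\le3e^{49\gamma-k/192}\le3e^{-k/300}.\qquad\square$$

## 4. Lifts with Small Blocks: From Almost Positivity to Lower Bounds.

**4.1. General Results.** We now show that a small lift inside a spectral norm ball has small Gaussian measure, even when the ball itself has measure close to one.

**THEOREM 4.1.** *Let $\kappa\ge1$, and let $\mathcal C\subseteq\kappa\sqrt n\,\mathbb B_n$ be $(N,r)$-representable. Then*
$$\Pr(W\in\mathcal C)\le CN^5\exp\Big(-\frac{cn}{r\kappa^2}\Big).$$

The proof uses two propositions. The first is a version of the factorization theorem [8], with a rescaling of the kind introduced by Briët, Dadush and Pokutta [3].

**PROPOSITION 4.2.** *Let $\mathcal C\subseteq\Lambda\mathbb B_n$ be non-empty and $(N,r)$-representable. There are at most $N+1$ pairs of maps $A_i,B_i$, with positive semidefinite values of order at most $r$, such that*
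$$x^T(\Lambda I-R)x=\sum_i\langle A_i(R),B_i(x)\rangle\qquad(R\in\mathcal C,\ x\in\mathbb R^n). \tag{4.1}$$
*The $B_i$ are Borel measurable, $\operatorname{tr}A_i(R)\le2\Lambda$, and $\operatorname{tr}B_i(x)\le r|x|^2$.*

*Proof.* For a unit vector $x$, apply (2.2) to $\ell(y)=\Lambda-x^T\pi(y)x$, which takes values in $[0,2\Lambda]$ on $\mathcal Y$. Choose the multipliers $B_i(x)$ of least total Frobenius norm; this is a Borel selection. Evaluation at $y_0$ shows that they are uniformly bounded. Define $A_i(R)$ by evaluating $A_i$ at a fixed preimage of $R$ in $\mathcal Y$.

Compress the $i$th pair to the span of the ranges of the $B_i(x)$, discarding it if that span is zero. The closed convex hull of these matrices is compact and contains a positive definite matrix. After a congruence on $B_i$ and the inverse congruence on $A_i$, we may assume that $I$ maximizes the determinant on this hull.

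First-order optimality gives $\operatorname{tr}B_i(x)\le\operatorname{tr}I\le r$. Since $I$ belongs to the hull and $\langle A_i(R),B_i(x)\rangle\le2\Lambda$, we also have $\operatorname{tr}A_i(R)\le2\Lambda$. Finally, extend each $B_i$ homogeneously with degree two. □

The second proposition passes from fixed directions to the least eigenvalue.

**PROPOSITION 4.3.** *Let $G$ be a random symmetric matrix of order at most $r$, and let $\theta\in(0,1]$. Suppose that every unit vector $v$ satisfies $\mathbb E\,v^TGv\le1$ and $\mathbb E(v^TGv)_-^2\le\theta^2$. Then, for $\delta>0$,*
$$\Pr(\lambda_{\min}(G)\le-\delta)\le\Big(\frac{36r^2}\delta+\frac4{\delta^2}\Big)\theta^{1/r}.$$

*Proof.* We have $\mathbb E|v^TGv|\le1+2\theta\le3$. By polarization, each entry of $G$ has expected absolute value at most 3, so $\mathbb E\|G\|\le3r^2$. With $M=\delta\theta^{-1/r}/12$, Markov's inequality gives
$$\Pr(\|G\|>M)\le36r^2\theta^{1/r}/\delta.$$

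Let $\mathcal E$ be the event that $\lambda_{\min}(G)\le-\delta$ and $\|G\|\le M$. On $\mathcal E$, we have $v^TGv\le-\delta/2$ for all unit vectors within distance $\rho=\delta/(4M)\le1$ of a bottom eigenvector. The sphere is covered by at most $(3/\rho)^r$ caps of radius $\rho$. Each such cap therefore has normalized measure at least $(\rho/3)^r=\theta$.

Averaging the second hypothesis over $v$ gives $\Pr(\mathcal E)\,\theta\delta^2/4\le\theta^2$. Hence $\Pr(\mathcal E)\le4\theta/\delta^2\le4\theta^{1/r}/\delta^2$. □

*Proof of Theorem 4.1.* We may assume that $\mathcal C$ is non-empty and $r\le N$. Set
$$\Lambda=\kappa\sqrt n,\qquad \beta=32\Lambda/n,\qquad k=\lfloor2^{-25}n/\kappa^2\rfloor.$$
If $k<1000$, the assertion holds after enlarging $C$. Otherwise $\beta\le1$, $\beta^2k\le2^{-15}$, and $\theta=\sqrt3\,e^{-k/600}\le1$.

Take the factorization (4.1), and define $G_i=\mathcal KB_i/(2rn)$ entrywise. For a unit vector $v$, the function $v^TB_iv$ is non-negative and has $L^2$ norm at most $r\sqrt{n(n+2)}\le2rn$. Since $\mathcal K$ preserves expectations, Theorem 3.1 shows that $G_i(W)$ satisfies the hypotheses of Proposition 4.3.

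Now fix $R\in\mathcal C$ that satisfies the two inequalities in (2.1). Apply $\mathcal K$ to both sides of (4.1) as functions of $x$, and evaluate at $w=R$. By (3.1),
$$\begin{aligned}
2rn\sum_i\langle A_i(R),G_i(R)\rangle
&=\Lambda n-\operatorname{tr}R+\frac\beta2\big(\Lambda\operatorname{tr}R-\|R\|_F^2\big)\\
&\le\frac52\Lambda n-\frac{\beta n^2}8\le-\Lambda n.
\end{aligned}$$
There are at most $2N$ terms, and $\operatorname{tr}A_i(R)\le2\Lambda$. Hence $\lambda_{\min}(G_i(R))\le-1/(8rN)$ for some $i$.

Fact 2.3, Proposition 4.3 and a union bound now give
$$\Pr(W\in\mathcal C)\le3e^{-n/16}+2N\big(288r^3N+256r^2N^2\big)\theta^{1/r}.$$
Since $r\le N$ and $k\ge2^{-26}n/\kappa^2$, the theorem follows. □

For a bounded set $P\subseteq\mathcal S^n$, let $h_P$ be its support function, so that $\mathbb Eh_P(W)$ is its Gaussian width.

**COROLLARY 4.4.** *Let $P\subseteq\mathcal S^n$ be bounded and $(N,r)$-representable, and let $\kappa\ge1$. Then $r\ln N\ge cn/\kappa^2$ in each of the following cases:*

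*(a) $\mathbb B_n\subseteq P\subseteq\kappa\mathbb B_n$.*

*(b) $P\supseteq\mathcal D_n$, and the Gaussian width of $P$ is at most $\kappa$ times that of $\mathcal D_n$.*

*Proof.* For (a), apply Theorem 4.1 to $4\sqrt nP$, which has Gaussian measure at least $1/2$.

For (b), put $H(R)=\max\{h_P(R),h_P(-R)\}$. Then $H(R)\ge\|R\|$. Since $I/n\in P$, we have
$$H(R)\le h_P(R)+h_P(-R)+|\operatorname{tr}R|/n.$$
Fact 2.3 gives $\mathbb EH(W)\le2\kappa\sqrt{2n}+1\le4\kappa\sqrt n$. Thus the set $\{R:H(R)\le8\kappa\sqrt n\}$ has Gaussian measure at least $1/2$. It is $(2N+2,r)$-representable by (2.2), so Theorem 4.1 applies. □

**4.2. Application to Chance Constraints.** It remains to extract an approximation of $\mathbb B_n$ from a safe approximation of (1.1).

*Proof of Theorem 1.1(a).* For $R\in\mathcal S^n$, let $Q_\pm(R)$ be $I_n\pm R$ padded with zeros to order $m$. Given the approximation $\mathcal H$, define
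$$P=\{R:(Q_+(R),0,8\kappa L)\in\mathcal H\ \text{ and }\ (Q_-(R),0,8\kappa L)\in\mathcal H\}.$$
This set is $(2N,r)$-representable. If $\|R\|\le1$, then $Q_\pm(R)\succeq0$, and Fact 2.1 gives
$$V_\epsilon(Q_\pm(R),0)\le4\sqrt{Ln}+4L\le8L.$$
Hence $\mathbb B_n\subseteq P$.

Conversely, let $R\in P$ and $S=\zeta^TR\zeta-\operatorname{tr}R$, where now $\zeta\sim\mathcal N(0,I_n)$. Since $|\zeta|^2-n\ge-L$, safety implies
$$\Pr(|S|>9\kappa L)\le2\epsilon. \tag{4.2}$$
Diagonalizing $R$, write $S=\alpha g^2+S'$, where $|\alpha|=\|R\|$ and $g$ is a standard Gaussian variable independent of $S'$.

Let $\mathcal E=\{|S'|\le9\kappa L+|\alpha|\}$. On $\mathcal E^c\cap\{|g|\le1\}$ we have $|S|>9\kappa L$. By (4.2) and independence, $\Pr(\mathcal E^c)\le4\epsilon\le1/2$.

For sufficiently small $\epsilon_0$, we also have $\Pr(g^2\ge L)>4e^{-L}=4\epsilon$. The event $\mathcal E\cap\{g^2\ge L\}$ thus has probability greater than $2\epsilon$, so it contains an outcome with $|S|\le9\kappa L$. At that outcome,
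$$|\alpha|L\le18\kappa L+|\alpha|.$$
Therefore $P\subseteq36\kappa\mathbb B_n$, and Corollary 4.4(a) completes the proof. □

REMARKS.

1. The theorem concerns one system that is valid for all data.  A particular affine family of data may admit a better approximation. Our constants are also far from optimized, so the bounds describe growth rates rather than small numerical instances.

2. For chance-constrained LMIs, the obstruction appears at every tolerance $\epsilon\le1/4$. With a single standard Gaussian $g$, let $\mathcal F=\{A\in\mathcal S^d:\Pr(gA\preceq I)\ge1-\epsilon\}$. If $z_\epsilon$ is the upper $\epsilon$-quantile of $g$, then $z_{\epsilon/2}^{-1}\mathbb B_d\subseteq\mathcal F\subseteq z_\epsilon^{-1}\mathbb B_d$ and $z_{\epsilon/2}/z_\epsilon\le C$. By Corollary 4.4(a), every $(N,r)$-representable set between $\kappa^{-1}\mathcal F$ and $\mathcal F$ satisfies $r\ln N\ge cd/\kappa^2$. Thus the conic quadratic form obtained for diagonal data in [6, Remark 3 after Theorem 4.1] has no polynomial-size counterpart for general data with loss $o(\sqrt{d/\ln d})$.

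## 5. Approximations That Attain the Bound.

The upper bound uses standard change-of-measure and sampling arguments. We first verify that Fact 2.1 is accurate for convex quadratics.

**PROPOSITION 5.1.** *If $\epsilon\le\epsilon_0$, $Q\succeq0$ and $\sigma=(\|Q\|_F^2+|b|^2)^{1/2}$, then*
$$V_\epsilon(Q,b)\ge\frac{\sqrt L\,\sigma+L\|Q\|}{18}.$$

*Proof.* We may assume that $\sigma>0$, that $Q$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_m\ge0$, and that $b_1\ge0$. Put
$$\ell=L/9,\qquad z=\sqrt\ell\,(b/\sigma+e_1),\qquad \delta_i=\sqrt\ell\,\lambda_i/\sigma.$$
Under a new law $\Pr'$, let the $\zeta_i$ be independent with distributions $\mathcal N(z_i,1+\delta_i)$. Its relative entropy with respect to the original law is
$$\frac12\sum_i\big(z_i^2+\delta_i-\ln(1+\delta_i)\big)\le\frac12\Big(4\ell+\frac\ell2\Big)=\frac L4.$$

Under $\Pr'$, the variable $S=\zeta^TQ\zeta-\operatorname{tr}Q+b^T\zeta$ has mean at least $M=\sqrt\ell\,\sigma+\ell\lambda_1$. Its variance is
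$$2\sum_i\lambda_i^2(1+\delta_i)^2+\sum_i(1+\delta_i)(2\lambda_iz_i+b_i)^2\le\frac{2+16(1+\sqrt\ell)}\ell M^2.$$
For small enough $\epsilon_0$, Chebyshev's inequality gives $\Pr'(S\ge M/2)\ge1/2$.

The data-processing inequality for this event yields
$$\tfrac12\ln\frac1{\Pr(S\ge M/2)}\le\frac L4+\ln2.$$
Hence $\Pr(S\ge M/2)\ge e^{-L/2}/4>\epsilon$. It follows that $V_\epsilon(Q,b)\ge M/2$, which implies the claim. □

Next, we construct substitutes for the spectral norm.

**PROPOSITION 5.2.** *For every integer $1\le k\le m$, there are norms $\nu_1,\nu_2$ on $\mathcal S^m$ with*
$$\|Q\|\le\nu_j(Q)\le C\big(\|Q\|+\|Q\|_F/\sqrt k\big). \tag{5.1}$$
*Their epigraphs are $(Cm^2k,2k)$-representable and $(Cm^281^k,1)$-representable, respectively.*

*Proof.* Let $G,H\in\mathbb R^{m\times k}$ have independent standard Gaussian entries, and define the norm $\bar\nu(Q)=\mathbb E\|G^TQH\|$. We claim that
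$$\frac k2\|Q\|\le\bar\nu(Q)\le k\|Q\|+2\sqrt k\,\|Q\|_F. \tag{5.2}$$
For the lower bound, diagonalize $Q$ and condition on the rows of $G$ and $H$ that correspond to an eigenvalue of largest modulus. Jensen's inequality gives $\bar\nu(Q)\ge\|Q\|(\mathbb E|g|)^2\ge k\|Q\|/2$, where $g\sim\mathcal N(0,I_k)$. For the upper bound, apply Chevet's inequality $\mathbb E\|AH\|\le\|A\|_F+\sqrt k\|A\|$ first in $H$ and then in $G$.

The $L^p$ norm of a seminorm of a Gaussian vector is at most $C\sqrt p$ times its mean [11]. Using this twice, we see that $\|G^TQH\|$ has $L^p$ norm at most $Cp\,\bar\nu(Q)$. Take $T$ independent copies and put
$$\hat\nu(Q)=\frac1T\sum_{j=1}^T\|G_j^TQH_j\|.$$
Bernstein's inequality for subexponential variables [15] gives, for each fixed $Q$,
$$\Pr\big(|\hat\nu(Q)-\bar\nu(Q)|>\bar\nu(Q)/4\big)\le2e^{-cT}.$$

The unit sphere of $\bar\nu$ has a $1/4$-net with at most $9^{m^2}$ points. For $T=\lceil Cm^2\rceil$, some realization satisfies $3/4\le\hat\nu\le5/4$ on this net. The triangle inequality then gives $\bar\nu/3\le\hat\nu\le5\bar\nu/3$ everywhere. By (5.2), $\nu_1=6\hat\nu/k$ satisfies (5.1). Each of its summands is represented by one LMI of order $2k$.

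To obtain $\nu_2$, take a $1/4$-net $\mathcal V$ of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. Replace each spectral norm $\|A\|$ in $\nu_1$ by $2\max_{v,v'\in\mathcal V}|v^TAv'|$. This quantity lies between $\|A\|$ and $2\|A\|$, and its epigraph is described by at most $2\cdot81^k$ linear inequalities. □

*Proof of Theorem 1.1(b).* Let $\nu$ be either norm from Proposition 5.2, and consider the constraint
$$\mu\ge2\sqrt L\,\sqrt{\|Q\|_F^2+|b|^2}+2L\nu(Q). \tag{5.3}$$
It is safe by Fact 2.1. Since $\|Q\|_F\le\min\{\sigma,\sqrt m\|Q\|\}$, we have
$$\frac{L\|Q\|_F}{\sqrt k}\le\sqrt{\frac{\min\{m,L\}}k}\,\big(\sqrt L\,\sigma+L\|Q\|\big).$$
By (5.1) and Proposition 5.1, the conservatism of (5.3) is at most $C(1+\sqrt{n/k})$.

The square root in (5.3) costs $O(m^2)$ LMIs of order two. Thus, when $N\ge Cm^3$ with $C$ sufficiently large, each of the following choices is $(N,r)$-representable:

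- $\nu=\nu_1$ with $k=\min\{m,\lfloor r/2\rfloor\}$;
- $\nu=\nu_2$ with $k=\min\{m,\lfloor(\ln N)/14\rfloor\}$, for which $81^k\le N^{1/3}$.

The better choice has $k\ge\min\{m,c(r+\ln N)\}$. Since $n\le m$, the theorem follows. □

REMARK. By (5.1), $\nu_2$ approximates the spectral norm within a factor $C\sqrt{m/k}$. Hence, for fixed $r$ and $\kappa\ge C$, the size bound in Corollary 4.4(a) is optimal up to a polynomial factor and the constant in the exponent.

## 6. Conclusion.

For small tolerances and sizes $N\ge Cm^3$, we have determined, up to absolute constants, the least conservatism on convex quadratics of a conic quadratic safe approximation of (1.1). In the range $e^{-m}\le\epsilon\le\epsilon_0$, the approximation (1.2) of Cheung, So and Wang is within a factor $O(\sqrt{\ln m})$ of the best conic quadratic system of polynomial size.

One gap remains when the block order grows. Our lower bound involves $r\ln N$, whereas our construction achieves $r+\ln N$. The product enters through Proposition 4.3, and we do not know whether it can be replaced by the sum.
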